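# Path Invariance with Bounded Spin and No Damping for a Quadrotor with Three Reversible Rotors and Non-Spherical Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper removes the rotational damping hypothesis from the path-invariance theorem of Al Lawati and Akhtar for a quadrotor with one failed rotor. As in their model, the fault is known, the inertia is diagonal, and the three remaining rotor thrusts are unrestricted in sign and size. The path and its timing are assumed uniformly regular. If the moments of inertia are not all equal, a smooth quasi-static feedback (QSF) keeps the path exactly invariant and exponentially attractive, with bounded angular velocity and inputs, even at zero damping. The result is semiglobal in the basin of the original controller. Without damping, the inertia condition is also necessary. The spin is limited by a small oscillation of the speed along the path. When the pitch and yaw inertias differ, a sufficiently large spin limit $r$ costs a speed error of order $r^{-3}$. For undamped, gentle maneuvers, this order is optimal among motions with uniformly bounded tangential input.

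## I. Introduction

A quadrotor that loses a rotor near obstacles should stay on its planned path. It should also keep its angular velocity bounded. The second requirement is not automatic, because three rotors cannot carry the weight without producing a torque.

Most fault-tolerant designs give up the heading and let the vehicle spin [1]–[4]. The controller of [4] achieves practical trajectory tracking from an open dense set of initial states, but it does not provide path invariance. Path invariance under rotor failure was obtained with dynamic feedback in [5]. Al Lawati and Akhtar [6] obtained it with a QSF, which needs no controller states. Their main theorem states that the path-following manifold is invariant and locally exponentially stable, and that the internal state is bounded.

The last conclusion needs a positive rotational damping coefficient. Its proof also starts from boundedness of the torque, which itself depends on the spin. The later papers [7], [8] retain the damping and list bounded inputs as a hypothesis. To our knowledge, no earlier result gives path invariance together with bounded spin for the undamped model.

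We keep the transverse controller of [6] and add a tangential term synchronized with the spin. For uniformly regular paths and timings (Assumption 1), and with no limits on the individual rotors, the contributions are as follows.

1. For every non-spherical diagonal inertia, we prove invariance, exponential convergence, and boundedness of the spin and inputs, uniformly down to zero damping. The result covers any compact part of the basin of the controller of [6]. The speed error can be made arbitrarily small. With positive damping and a high enough spin limit, it tends to zero (Theorem 1).
2. Without damping, no controller achieves this for spherical inertia (Theorem 2(a)).
3. For undamped, gentle maneuvers with bounded tangential input, bounded spin forces a speed error. When the pitch and yaw inertias differ, our feedback attains the optimal order. For steady maneuvers it also attains the optimal leading constant among motions with comparable spin and error (Theorem 2(b), (c)).

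Using the timing along a path to handle unstable zero dynamics is an idea from [9]–[11], and [11] combines it with averaging. The nonlinear results [10], [11] allow a small path error and concern zero dynamics driven by the output alone. Here the path error converges to zero, and the spin is driven by derivatives of the output. Steering an unactuated angular momentum through gyroscopic coupling is classical [12], as is the averaging transformation used below [13, Ch. 10].

Section II gives the model and Section III the problem. The feedback is built in Section IV and analyzed in Section V. Section VI works out an example, and Section VII concludes.

*Notation.* The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\mathrm{col}$ for a stacked vector, $e_3=\mathrm{col}(0,0,1)$, and $S(\Omega)b=\Omega\times b$. The $\theta$-mean of a function is its average over $\theta\in\mathbb S^1$ with the other arguments fixed.

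## II. Modeling

Let $p,v$ be the position and velocity of the center of mass (CoM). Let $R=[b_1\ b_2\ b_3]\in\mathrm{SO}(3)$ be the attitude and $\Omega$ the body angular velocity. With mass $m$, inertia $J=\mathrm{diag}(J_1,J_2,J_3)\succ0$, total thrust $u_t>0$ and damping coefficient $k\ge0$,

$$
\begin{aligned}
\dot p&=v, & \dot v&=ge_3-\tfrac{u_t}{m}b_3,\\
\dot R&=RS(\Omega), & J\dot\Omega&=\tau-\Omega\times J\Omega-kJ\Omega .
\end{aligned}\tag{1}
$$

The inertia is *spherical* if $J_1=J_2=J_3$. All parameters are known.

### A. Rotor failure model

As in [6], the loss of one rotor imposes

$$
\tau_1=c_1u_t-c_2\tau_3,\qquad c_1=\ell/2,\quad c_2=\ell/(2c_d),\tag{2}
$$

where $\ell$ is the arm length and $c_d$ the drag-to-thrust ratio. The inputs are $u_t>0$ and $\tau_2,\tau_3\in\mathbb R$. This input set allows negative thrust on individual rotors, and our feedback generally uses it.

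**Remark 1.** In [6], $k>0$, and $-kJ\Omega$ is introduced as part of the applied torque. If $\tau$ satisfies (2), then $\tau-kJ\Omega$ satisfies (2) only when $k(J_1\Omega_1+c_2J_3\Omega_3)=0$. The three rotors therefore cannot supply this damping in general. It has to be an external torque, such as air resistance.

### B. The spin equation

Put $n=b_3$, $\Pi=I-nn^\top$, $w=\dot n$ and $\alpha=\Pi\dot w$. For $i=1,2$, write $w_i=\langle w,b_i\rangle$ and $\alpha_i=\langle\alpha,b_i\rangle$. The kinematics give $w_1=\Omega_2$, $w_2=-\Omega_1$, $\dot b_1=\Omega_3b_2-\Omega_2n$ and $\dot b_2=-\Omega_3b_1+\Omega_1n$. Hence

$$
\dot\Omega_1=-\alpha_2+\Omega_2\Omega_3,\qquad \dot\Omega_2=\alpha_1-\Omega_1\Omega_3 .\tag{3}
$$

Any $\alpha\perp n$ is thus produced by exactly one torque satisfying (2):

$$
\begin{aligned}
\tau_1&=-J_1\alpha_2+(J_1+J_3-J_2)\Omega_2\Omega_3+kJ_1\Omega_1,\\
\tau_2&=J_2\alpha_1-(J_2+J_3-J_1)\Omega_1\Omega_3+kJ_2\Omega_2,\\
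\tau_3&=(c_1u_t-\tau_1)/c_2 .
\end{aligned}\tag{4}
$$

Define the spin variable $\sigma=\Omega_3+\iota\Omega_1$ and the constants

$$
\iota=\frac{J_1+J_3-J_2}{c_2J_3},\quad \gamma=\frac{c_1}{c_2J_3},\quad \delta=\frac{J_3-J_2}{c_2J_3},\quad \eta=\frac{J_2-J_1}{J_3}.\tag{5}
$$

Substitute (4) into the equation for $\dot\Omega_3$, and use (3) to replace $\Omega_2\Omega_3$ by $\dot\Omega_1+\alpha_2$. For every input, this gives

$$
\dot\sigma=-k\sigma+\gamma u_t-\delta(\alpha_2+kw_2)+\eta w_1w_2 .\tag{6}
$$

Unlike the internal equation of [6], this equation contains no product of the spin with another angular rate.

## III. Problem formulation

Let $h=\mathrm{col}(h_1,h_2,h_3)$ be a smooth diffeomorphism from an open set $U\subset\mathbb R^3$ onto $V\times\mathcal I$. Here $V\subset\mathbb R^2$ is an open neighborhood of $0$, and $\mathcal I$ is $\mathbb R$ or a circle. The path is $\mathcal C=\{h_1=h_2=0\}$. Let $T(p)$ be the vector with $\langle\nabla h_1,T\rangle=\langle\nabla h_2,T\rangle=0$ and $\langle\nabla h_3,T\rangle=1$.

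The desired timing is a smooth function $s_d(t)$ whose derivatives of every positive order are bounded. In *speed mode*, $\dot h_3$ should follow $\dot s_d$. In *position mode*, for which we take $\mathcal I=\mathbb R$, $h_3$ should follow $s_d$. Let $H_2$ be the Hessian of $h_2$, and put

$$
\beta_2(p,v)=v^\top H_2v+\langle\nabla h_2,ge_3\rangle .
$$

**Assumption 1.**

- **A1** For each compact $V_0\subset V$, every derivative of positive order of $h^{-1}$ is bounded on $V_0\times\mathcal I$, and $\mathrm dh$ is bounded on $h^{-1}(V_0\times\mathcal I)$.
- **A2** The quantity $|\beta_2(p,\dot s_d(t)T(p))|$ is bounded away from zero for $t\ge0$ and $p\in\mathcal C$. In position mode this is required only where $h_3(p)=s_d(t)$.

A1 is automatic for closed paths. Along a motion on the path, $\beta_2=(u_t/m)\langle\nabla h_2,n\rangle$. So A2 is the regularity assumption of [6], imposed uniformly along the desired motion.

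**Problem 1.** Given any tolerance and a compact set of initial states near the desired motion, find a smooth static feedback, depending on time only through $s_d$, with the following properties.

- **G1** The outputs $h_1,h_2$ and their rates tend to zero exponentially.
- **G2** A solution that starts on the path-following manifold, defined in Section IV, stays on it.
- **G3** The tangential error is ultimately below the tolerance.
- **G4** The angular velocity and the inputs are bounded.

## IV. Solution using a QSF

### A. Transverse feedback

This subsection restates the QSF of [6] without Euler angles. Let $y=(p,v,n,w)$, and choose $K_2$ so that $\ddot h_2=-K_2\,\mathrm{col}(h_2,\dot h_2)$ is exponentially stable. This linear equation is enforced by

$$
u_t=ma,\qquad a=\frac{\beta}{\langle\nabla h_2,n\rangle},\qquad \beta=\beta_2+K_2\,\mathrm{col}(h_2,\dot h_2),\tag{7}
$$

on the regular domain $\mathcal Y=\{y:\ p\in U,\ \beta\langle\nabla h_2,n\rangle>0\}$.

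Under (7), $\dot a$ and the first three derivatives of $h$ are functions of $y$. Set

$$
z^\perp=\mathrm{col}(h_1,\dot h_1,\ddot h_1,h_1^{(3)},h_2,\dot h_2),\qquad s_i=h_3^{(i)}\quad(0\le i\le3).
$$

The path-following manifold is $\mathcal X^*=\{z^\perp=0\}$.

Given $\nu_1$ and $\nu_3$, let $p_4$ be the value of $p^{(4)}$ that the chain rule assigns to $h_1^{(4)}=\nu_1$ and $h_3^{(4)}=\nu_3$, with $h_2^{(4)}$ taken from the linear equation for $h_2$. Apply the torque (4) with

$$
\alpha=-(\Pi p_4+2\dot a\,w)/a .\tag{8}
$$

**Lemma 1.** *The map $y\mapsto(z^\perp,s_0,\dots,s_3)$ is a diffeomorphism from $\mathcal Y$ onto the set where $(h_1,h_2)\in V$ and $\beta\ne0$. Under (7) and (8), $h_1^{(4)}=\nu_1$ and $h_3^{(4)}=\nu_3$.*

*Proof.* The coordinates and the linear equation for $h_2$ determine $p,v,\ddot p,p^{(3)}$ smoothly. The vector $f=ge_3-\ddot p$ satisfies $\langle\nabla h_2,f\rangle=\beta\ne0$. Put $n=f/\|f\|$ and $w=-\Pi p^{(3)}/\|f\|$. This defines a point of $\mathcal Y$ with $a=\|f\|$. Since (1) gives $p^{(3)}=-\dot an-aw$, it is the only possible preimage.

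This point has the prescribed acceleration. Its jerk has the prescribed projection under $\Pi$ and the prescribed inner product with $\nabla h_2$. These two data determine a vector, because $\langle\nabla h_2,n\rangle\ne0$. Hence the point is a preimage.

Finally, $\Pi p^{(4)}=-2\dot aw-a\alpha=\Pi p_4$, and the same argument gives $p^{(4)}=p_4$. ∎

Let $\varepsilon_i=s_i-s_d^{(i)}$, and choose

$$
\nu_1=-K_1\,\mathrm{col}(h_1,\dots,h_1^{(3)}),\qquad
\nu_3=s_d^{(4)}-\sum_{i=0}^3\kappa_i\varepsilon_i+\mu .\tag{9}
$$

In speed mode, the term with $\kappa_0$ is absent and $z=\mathrm{col}(z^\perp,\varepsilon_1,\varepsilon_2,\varepsilon_3)$. In position mode, $z=\mathrm{col}(z^\perp,\varepsilon_0,\dots,\varepsilon_3)$. In both modes $\dot z=Az+B\mu$, where $B$ is the last unit vector and $A=\mathrm{diag}(A^\perp,A^\parallel)$. The gains are chosen to make $A$ Hurwitz. The controller of [6] is the case $\mu=0$.

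### B. Internal dynamics

On $\mathcal Y$, the vector $T$ is orthogonal to $\nabla h_2$ and $n$ is not, so $\Pi T\ne0$. Write

$$
\Pi T/a=q\,\hat q,\qquad q>0,\quad\|\hat q\|=1 .
$$

By the proof of Lemma 1, the functions $a,n,q,\hat q$ do not depend on $s_3$, and

$$
\partial w/\partial s_3=\partial\alpha/\partial\mu=-q\hat q .
$$

Define the heading $\theta\in\mathbb S^1$ by $\hat q=\sin\theta\,b_1+\cos\theta\,b_2$. Then $(y,\theta,\sigma)$ are coordinates on the set of all states with $y\in\mathcal Y$. Differentiating $\langle\hat q,b_1\rangle$ and $\langle\hat q,b_2\rangle$, and using (6), we obtain

$$
\dot z=Az+B\mu,\qquad \dot\theta=\sigma+F,\qquad \dot\sigma=-k\sigma+G+\delta q\mu\cos\theta,\tag{10}
$$

together with $\dot s_0=s_1$. Here

$$
F=\iota w_2+\langle\dot{\hat q},\hat q\times n\rangle,\qquad
G=\gamma u_t-\delta\langle\alpha^0+kw,b_2\rangle+\eta w_1w_2,\tag{11}
$$

and $\alpha^0$ is (8) at $\mu=0$. Since $\hat q$ depends only on $(p,n)$, both $F$ and $G$ depend only on $(t,y,\theta)$.

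Increasing $\theta$ by $\pi/2$ sends $(b_1,b_2)$ to $(b_2,-b_1)$. Therefore the $\theta$-mean of $G$ is $\gamma u_t>0$. This is the drift that $\mu$ must cancel.

### C. The spin-limiting term

Fix a smooth, bounded, nondecreasing function $\chi$ with $\chi(x)=0$ for $x\le1/2$ and $\chi(x)=x$ for $3/4\le x\le3/2$. For a spin limit $r\ge1$, let $\chi_r=\chi(\sigma/r)$. For non-spherical inertia, define an order $d$, an amplitude $M$ and a speed oscillation $\rho_1$ by

$$
\begin{array}{llll}
J_2\ne J_3: & d=3, & M=\dfrac{2\gamma u_t}{\delta q}, & \rho_1=\dfrac{\chi_rM}{\sigma^3}\sin\theta;\\[3mm]
J_2=J_3\ne J_1: & d=2, & M=\dfrac2q\sqrt{\dfrac{\gamma u_t}{|\eta|}}, & \rho_1=\dfrac{\chi_rM}{\sigma^2}\big(\sin\theta-\operatorname{sgn}(\eta)\cos\theta\big).
\end{array}\tag{12}
$$

We set $\rho_1=0$ for $\sigma\le r/2$.

The time derivative along (10) has the form $D+\mu E$. Here $D$ is the derivative at $\mu=0$, including $\partial_t$, and $E=\partial_{s_3}+\delta q\cos\theta\,\partial_\sigma$. Define successively

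$$
\begin{gathered}
\mu_0=\sigma^3\partial_\theta^3\rho_1,\qquad \rho_2=D\rho_1,\qquad \rho_3=D\rho_2+\mu_0E\rho_2,\\
\Psi=D\rho_3+\sum_{i=1}^3\kappa_i\rho_i,\qquad
\mu=\big(1+E\rho_3+(E\rho_3)^2\big)\Psi .
\end{gathered}\tag{13}
$$

The complete feedback consists of (4), (7)–(9) and (13). It is explicit, static, and smooth wherever $y\in\mathcal Y$. It coincides with the controller of [6] when $\sigma\le r/2$.

## V. Stability analysis

Call a set of pairs $(t,y)$ *tame* if, on that set, $z$ is bounded, $(h_1,h_2)$ lies in a compact subset of $V$, and $|\beta|$ is bounded away from zero. Bounded changes of $s_3$ preserve tameness. By Assumption 1, the set $\{\|z\|\le\epsilon_*\}$ is tame for some $\epsilon_*>0$.

On a tame set, $a$ is bounded above, and it is bounded below because $a\ge|\beta|/\|\nabla h_2\|$. The function $q$ is also bounded below, because

$$
\|T\|\ge1/\|\nabla h_3\|,\qquad |\langle T,n\rangle|\,|\beta|/a\le\|\nabla h_2\|\,\|\Pi T\| .
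$$

By A1, the functions $w,a,q,M,\alpha^0,F,G$ and each of their partial derivatives are therefore bounded on tame sets.

Let $\mathcal B$ be the set of $y(0)$ for which the solution with $\mu=0$ stays in $\mathcal Y$ for all $t\ge0$. This is the basin of the controller of [6]. It contains every point at which $\|z(0)\|$ is small enough.

The first lemma settles the damped case without assuming bounded torque.

**Lemma 2.** *Let $k>0$. Along any solution of (10) that stays in a tame set and has bounded $\nu_3$, the angular velocity and the inputs are bounded.*

*Proof.* The quantities $u_t,w,\alpha$ are bounded, so $\dot\sigma+k\sigma$ is bounded by (6). Hence $\sigma$ is bounded. So is $\Omega=\mathrm{col}(-w_2,\ w_1,\ \sigma+\iota w_2)$, and so is $\tau$ by (4). ∎

To treat small or zero damping, we track orders in $\sigma$. Fix $\bar k\ge0$, and consider smooth functions of $(t,y,\theta,\sigma)$ that depend on the parameters $r\ge1$ and $k\in[0,\bar k]$. Such a function belongs to $\mathcal S^j$ if, on every tame set, each of its partial derivatives is $O((1+|\sigma|)^{j-i})$ uniformly in $r$ and $k$. Here $i\ge0$ is the number of differentiations in $\sigma$.

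Orders add under multiplication. The operator $\partial_\sigma$ lowers the order by one, and $D-\sigma\partial_\theta$ preserves it. A member of $\mathcal S^j$ with $j\le0$ that vanishes for $\sigma\le r/2$ is $O(r^j)$. We take $\chi$ constant on $[3,\infty)$, so that $\chi_r\sigma^j\in\mathcal S^j$.

Let $\rho$ be the vector with entries $\rho_1,\rho_2,\rho_3$ in the positions of $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and zeros elsewhere.

**Lemma 3.** *The functions in (12) and (13) vanish for $\sigma\le r/2$, apart from $M$, and satisfy*

$$
\rho_i\in\mathcal S^{i-1-d},\quad \rho_3-\sigma^2\partial_\theta^2\rho_1\in\mathcal S^{1-d},\quad \mu_0\in\mathcal S^{3-d},\quad\mu-\mu_0\in\mathcal S^{2-d}.\tag{14}
$$

*In closed loop, $\tilde z=z-\rho$ obeys*

$$
\dot{\tilde z}=A\tilde z+\Delta,\tag{15}
$$

*where $\Delta=O(r^{-d})$ on tame sets. In speed mode, $\Delta=O(r^{2-2d})$.*

*Proof.* The vanishing is immediate. The function $\rho_1\in\mathcal S^{-d}$ does not depend on $s_3$, so $E$ lowers the order of $\sigma^i\partial_\theta^i\rho_1$ by one. In particular, $E\rho_1\in\mathcal S^{-1-d}$.

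Next, $\rho_2-\sigma\partial_\theta\rho_1\in\mathcal S^{-d}$, so $E\rho_2\in\mathcal S^{-d}$. Since $d\ge2$, we have $\mu_0E\rho_2\in\mathcal S^{3-2d}\subset\mathcal S^{1-d}$. This proves the claims about $\rho_3$ and gives $E\rho_3\in\mathcal S^{1-d}\subset\mathcal S^{-1}$. It follows that $\Psi-\mu_0$ and $\mu-\mu_0$ lie in $\mathcal S^{2-d}$.

Now differentiate $\varepsilon_i-\rho_i$ and use (13). The last three entries of $\Delta$ are

$$
-\mu E\rho_1,\qquad -(\mu-\mu_0)E\rho_2,\qquad (1-E\rho_3)\mu-\Psi=-(E\rho_3)^3\Psi .
$$

Their orders are $2-2d$, $2-2d$ and $6-4d$, and $6-4d\le2-2d\le-d$. The only other nonzero entry occurs in position mode, in the equation for $\varepsilon_0$, and equals $\rho_1$. ∎

**Theorem 1.** *Consider (1), (2) under Assumption 1, with non-spherical inertia and $d$ as in (12). Let $\bar k\ge0$, and let $\mathcal K\subset\mathcal B$ be compact. There are constants $r_0$ and $C$ such that the following holds for all $k\in[0,\bar k]$ and $r\ge r_0$.*

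*Take any initial state with $y(0)\in\mathcal K$. If $J_2=J_3$, assume also that $\Omega_3(0)\le r/4$. Then the solution under the feedback (4), (7)–(9), (13) exists and has $y(t)\in\mathcal Y$ for all $t\ge0$. Moreover:*

1. *$z^\perp(t)=e^{A^\perp t}z^\perp(0)$. Thus the solution approaches $\mathcal X^*$ exponentially, and it stays on $\mathcal X^*$ if it starts there.*
2. *$\Omega$, $\dot\Omega$, $u_t$ and $\tau$ are bounded, $u_t\ge1/C$, and $\limsup_{t\to\infty}\|\Omega\|\le r+C$.*
3. *$\limsup_{t\to\infty}|\dot h_3-\dot s_d|\le Cr^{-d}$. In position mode, the same bound holds for $|h_3-s_d|$.*
4. *If $kr>C$, then $\mu=0$ after a finite time and $z\to0$ exponentially.*

*Proof.* All constants below are independent of $r$, $k$ and the initial state.

*Step 1: the solution stays in a tame set.* Let $z^0(t)=e^{At}z(0)$ be the nominal error. Choose $t_*$ such that $\|z^0(t)\|\le\epsilon_*/2$ for all $t\ge t_*$ and $y(0)\in\mathcal K$. The nominal trajectories on $[0,t_*]$ form a compact subset of $\mathcal Y$.

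Suppose that, up to some time, every entry of $z-z^0$ except the last is at most $\epsilon$ in absolute value. For $t\le t_*$, the coordinate $s_0$ then differs from its nominal value by at most $\epsilon t_*$. Fix $\epsilon>0$ small enough. Then $(t,y(t))$, with $s_3$ replaced by its nominal value, lies in a fixed tame set $\mathcal N_0$. This follows from compactness for $t\le t_*$, and from the choice of $\epsilon_*$ for $t\ge t_*$.

Let $C_0$ bound $|\sigma^2\partial_\theta^2\rho_1|$ on $\mathcal N_0$. Let $\mathcal N$ be the tame set obtained from $\mathcal N_0$ by changing $s_3$ by at most $C_0+1$. The same bound holds on $\mathcal N$, because $\rho_1$ does not depend on $s_3$.

Consider the maximal interval on which the solution exists, the last entry of $z-z^0$ is less than $C_0+1$ in absolute value, and the other entries are less than $\epsilon$. On this interval $(t,y)\in\mathcal N$, and (15) gives

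$$
z(t)-z^0(t)=\rho(t)-e^{At}\rho(0)+\int_0^te^{A(t-t')}\Delta(t')\,\mathrm dt' .\tag{16}
$$

If $d=3$, then $\rho(0)=O(1/r)$. If $d=2$, then $\sigma(0)\le r/2$ for large $r$, so $\rho(0)=0$. By Lemma 3, the last entry of (16) is at most $C_0+O(1/r)$ in absolute value, and the others are $O(1/r)$. For large $r$, neither limit defining the interval is reached.

The product $\delta\mu$ is bounded on $\mathcal N$, since $\mu\in\mathcal S^0$ when $d=3$ and $\delta=0$ when $d=2$. Hence

$$
\dot\sigma+k\sigma=O(1).\tag{17}
$$

On bounded time intervals, the state therefore stays in a compact subset of the domain of the feedback. So the maximal interval is $[0,\infty)$.

*Step 2: items 1, 3 and 4.* Item 1 holds because $\mu$ does not enter the transverse equation. Item 3 follows from (16), since $A$ is Hurwitz and $\rho_1$ and $\Delta$ are $O(r^{-d})$.

For $k>0$, (17) gives $\limsup|\sigma|=O(1/k)$. If $kr$ is large enough, then eventually $\sigma<r/2$ and $\mu=0$. This proves item 4.

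*Step 3: the averaged spin equation.* Let $\tilde y$ be $y$ with $s_3$ replaced by $s_3-\rho_3$. The pair $(t,\tilde y)$ stays in a fixed tame set, and $\dot{\tilde y}=O(1)$ by (15). We claim that

$$
\dot\sigma=-k\sigma+H(t,\tilde y,\theta,\sigma)+O\big((1+|\sigma|)^{-1}\big),
$$

where $H\in\mathcal S^0$ has $\theta$-mean $\bar H=\gamma u_t(1-\chi_r^{4-d})$.

If $d=3$, then $\mu_0=-\chi_rM\cos\theta$, and both $\rho_3$ and $\mu-\mu_0$ lie in $\mathcal S^{-1}$. The claim holds with

$$
H=G(t,\tilde y,\theta)-2\gamma u_t\chi_r\cos^2\theta .
$$

If $d=2$, then $\delta=0$. Let $\tilde w$ be the value of $w$ at $\tilde y$, and put $\varphi=\chi_rqM(\sin\theta-\operatorname{sgn}(\eta)\cos\theta)$. By (14),

$$
w=\tilde w-\rho_3q\hat q=\tilde w+\varphi\hat q+O\big((1+|\sigma|)^{-1}\big).
$$

We may therefore take

$$
H=\gamma u_t+\eta(\tilde w_1+\varphi\sin\theta)(\tilde w_2+\varphi\cos\theta).
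$$

The term $\tilde w_1\tilde w_2$ has zero $\theta$-mean. The terms linear in $\varphi$ change sign under $\theta\mapsto\theta+\pi$. The $\theta$-mean of $\eta\varphi^2\sin\theta\cos\theta$ is $-|\eta|\chi_r^2q^2M^2/4=-\gamma u_t\chi_r^2$. This proves the claim.

Let $Q\in\mathcal S^0$ be the solution of $\partial_\theta Q=H-\bar H$ with zero $\theta$-mean, and put

$$
\hat\sigma=\sigma-\frac{\sigma}{1+\sigma^2}\,Q(t,\tilde y,\theta,\sigma).
$$

The correction lies in $\mathcal S^{-1}$, so $\hat\sigma-\sigma=O(1)$. Differentiating, and using $\dot\theta=\sigma+O(1)$, $\dot{\tilde y}=O(1)$ and (17), we find

$$
\dot{\hat\sigma}=-k\sigma+\gamma u_t(1-\chi_r^{4-d})+O\big((1+|\sigma|)^{-1}\big).\tag{18}
$$

*Step 4: item 2.* On $\mathcal N$, $\gamma u_t\ge c_0$ for some $c_0>0$. Choose a large constant $C_1$, and let $r\ge4C_1$.

- If $\sigma\ge r+C_1$, then $\chi_r\ge1+C_1/r$. So (18) gives $\dot{\hat\sigma}\le-c_0C_1/r+O(1/r)\le-1/r$.
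- If $\sigma\le-C_1$, then $\chi_r=0$. So (18) gives $\dot{\hat\sigma}\ge c_0-O(1/C_1)\ge c_0/2$.

Since $\hat\sigma-\sigma=O(1)$, it follows that $\sigma$ is bounded and eventually satisfies $-O(1)\le\sigma\le r+O(1)$. As $w=O(1)$, this gives the bounds on $\Omega$. Then $\mu$ and $\alpha$ are bounded by (14), $\tau$ is bounded by (4), and $\dot\Omega$ is bounded by (1). ∎

We next show that the inertia condition is necessary and that the speed error has the right size. Let $k=0$ and consider speed mode.

Call the desired motion *gentle* if $G\ge g_0$ on $\{z=0\}$ for some $g_0>0$. By (11), it suffices that

$$
c_1u_t-|J_3-J_2|\,\|\alpha^0\|-\tfrac12c_2|J_2-J_1|\,\|w\|^2
$$

have a positive lower bound along the desired motion. Call the motion *steady* if $a$ and $q$ are constant on $\{z=0\}$. When $J_2\ne J_3$, the amplitude $M$ then has the constant value

$$
M_*=\frac{\ell\,m\,a^2}{(J_3-J_2)\,\|T\times n\|}
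$$

on that set.

The lower bounds below allow an arbitrary continuous signal $\mu$ in (10). They therefore cover every smooth motion with $y\in\mathcal Y$ whose CoM stays on $\mathcal C$, whatever controller produces it. Indeed, $h_2\equiv0$ forces (7), and $h_3^{(4)}$ defines $\mu$. Write

$$
\mathrm{rms}_t=\Big(\frac1t\int_0^t\varepsilon_1^2\Big)^{1/2}.
$$

**Theorem 2.** *Let $k=0$.*

*(a) If the inertia is spherical, then $\Omega$ is unbounded along every solution of (1), (2) on $[0,\infty)$ with bounded $v$.*

*For (b) and (c), let Assumption 1 hold in speed mode, let the desired motion be gentle, and fix $L>0$. Consider solutions of (10) on $[0,\infty)$ that eventually satisfy $|\nu_3|\le L$.*

*(b) There is $c>0$ such that every such solution with bounded $\Omega_3$ satisfies*

$$
\limsup_{t\to\infty}|\varepsilon_1|\ \ge\ c\,\Big(1+\limsup_{t\to\infty}|\Omega_3|\Big)^{-3}.
$$

*(c) Suppose also that $J_2\ne J_3$, the motion is steady, and $r$ is large enough. If eventually $r/2\le|\Omega_3|\le r+L$ and $|\varepsilon_1|\le Lr^{-3}$, then for all large $t$,*

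$$
\mathrm{rms}_t\ge\frac{|M_*|}{\sqrt2\,r^3}-O(r^{-4}).
$$

*The solutions of Theorem 1 meet these hypotheses for some $L$ independent of $r$, and they attain this bound up to $O(r^{-4})$.*

*Proof.* (a) Here $\delta=\eta=0$, so (6) reads $\dot\sigma=\gamma u_t$. Also $\dot v_3\ge g-u_t/m$. Hence

$$
\sigma(t)\ge\sigma(0)+\gamma m\big(gt-v_3(t)+v_3(0)\big)\to\infty .
$$

(b) We use the Landau–Kolmogorov inequality on a half-line [14]. It states that if $f$ and $f^{(3)}$ are bounded, then

$$
\|f^{(i)}\|_\infty\le C\,\|f\|_\infty^{1-i/3}\|f^{(3)}\|_\infty^{i/3},\qquad i=1,2,
$$

with an absolute constant $C$.

Let $\epsilon>\limsup|\varepsilon_1|$. After decreasing $c$, we may assume that $\epsilon$ is small. Since $\varepsilon_1^{(3)}=\nu_3-s_d^{(4)}$ is bounded, eventually

$$
\varepsilon_2=O(\epsilon^{2/3}),\qquad\varepsilon_3=O(\epsilon^{1/3}).\tag{19}
$$

As $z^\perp\to0$, eventually $z=O(\epsilon^{1/3})$, so the solution lies in a fixed tame set. There $G\ge g_0-O(\epsilon^{1/3})$ and $\mu=\dot\varepsilon_3+O(\epsilon^{1/3})$. Consequently,

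$$
\frac{\mathrm d}{\mathrm dt}\big(\sigma-\delta q\varepsilon_3\cos\theta\big)\ge g_0-C\epsilon^{1/3}(1+|\Omega_3|).
$$

The function being differentiated is bounded, so $C\epsilon^{1/3}(1+\limsup|\Omega_3|)\ge g_0$. Letting $\epsilon$ decrease to $\limsup|\varepsilon_1|$ proves (b).

(c) All estimates in this part hold for large $t$. By (19), $\varepsilon_i=O(r^{i-4})$ for $i=1,2,3$. So $z=O(1/r)$, and $u_t$ and $q$ are within $O(1/r)$ of their constant values $u_*$ and $q_*$. Also $\dot y$ and $\dot\sigma$ are $O(1)$, and $|\sigma|\ge r/3$.

If $f(t,y,\theta)\in\mathcal S^0$ has zero $\theta$-mean and $\partial_\theta\Phi=f$ with $\Phi\in\mathcal S^0$, then $f=\frac{\mathrm d}{\mathrm dt}(\Phi/\sigma)+O(1/r)$. The time average of $f$ is therefore $O(1/r)$. Thus the time averages of $G$ and $\sin^2\theta$ are $\gamma u_*+O(1/r)$ and $\frac12+O(1/r)$.

Put $W=\varepsilon_3\cos\theta+\sigma\varepsilon_2\sin\theta-\sigma^2\varepsilon_1\cos\theta$. Then

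$$
\dot W=\dot\varepsilon_3\cos\theta+\sigma^3\varepsilon_1\sin\theta+O(1/r),
$$

and so

$$
\frac{\mathrm d}{\mathrm dt}(\sigma-\delta q_*W)=G-\delta q_*\sigma^3\varepsilon_1\sin\theta+O(1/r).
$$

Since $\sigma-\delta q_*W$ is bounded, the time average of $\sigma^3\varepsilon_1\sin\theta$ is $M_*/2+O(1/r)$. The lower bound follows from $|\sigma|\le r+O(1)$ and the Cauchy–Schwarz inequality.

Now take a solution from Theorem 1. It has $\nu_3=O(1)$ by (14), and eventually $z=O(1/r)$ by (16). From then on, $\dot\sigma=G\ge g_0/2$ whenever $\sigma\le r/2$. So eventually $\sigma\ge r/2$.

For $r/2\le\sigma\le r-C_1$, we have $\chi_r\le1-C_1/r$. If $C_1$ is large enough, (18) gives $\dot{\hat\sigma}\ge1/r$ in this range. Together with Step 4, this shows that eventually $\sigma=r+O(1)$. Finally, $\Delta=O(r^{-4})$ in speed mode, so (16) yields

$$
\varepsilon_1=\rho_1+O(r^{-4})=M_*r^{-3}\sin\theta+O(r^{-4}).\tag{20}
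$$

The hypotheses of (c) hold, and averaging the square of (20) completes the proof. ∎

Theorem 1 establishes G1–G4 for non-spherical inertia. When $k>0$, Lemma 2 with $\mu=0$ does so for every inertia. Since G1 and G3 imply bounded $v$, Theorem 2(a) excludes the remaining case. Hence, under Assumption 1, **Problem 1 is solvable if and only if $k>0$ or the inertia is non-spherical.**

## VI. Example

Take the vehicle of [6], with $m=3$ kg, $J=\mathrm{diag}(0.03,0.03,0.06)$ kg·m², $\ell=0.2$ m and $c_d=0.01$, and set $k=0$. The path is a horizontal circle of radius $5$ m, flown at $1.5$ m/s. Let

$$
h_1=\log\frac{\sqrt{p_1^2+p_2^2}}5,\qquad h_2=p_3+3,\qquad h_3=5\operatorname{atan2}(p_2,p_1).
$$

Then $V=\mathbb R^2$ and $\beta_2=g$, so Assumption 1 holds. By Lemma 1, $\mathcal B$ contains every $y$ off the axis of the circle for which $\langle e_3,n\rangle>0$ and the linear altitude transient keeps $\ddot h_2<g$.

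Along the desired motion, $a\approx9.82$ m/s², $\|T\times n\|=1$ and $\|\alpha^0\|<0.005$ s⁻². Also $\gamma u_t\approx4.91$ s⁻², $\delta=0.05$ and $\eta=0$. The motion is therefore gentle and steady.

With $\mu=0$, equation (10) shows that the spin eventually grows by about $4.9$ rad/s every second. With (13) and large $r$, it settles at $r+O(1)$. By (20), the speed error then has leading amplitude $M_*/r^3$, where $M_*\approx1.93\times10^3$ m/s⁴. At $r=60$ rad/s, this expression is about $0.9$ cm/s. This figure only evaluates the asymptotic formula. We have not computed $r_0$ or simulated the closed loop.

## VII. Conclusions

On uniformly regular paths, a quadrotor with one failed rotor and non-spherical diagonal inertia needs no damping to combine exact path invariance with bounded spin. A speed oscillation along the path cancels the mean spin-up and leaves the transverse dynamics unchanged. Without damping, the inertia condition is necessary. When $J_2\ne J_3$, the oscillation is as small as possible in the sense of Theorem 2. The results assume a known fault, known parameters and unrestricted reversible rotors, and they do not cover rotor saturation.
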